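\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator*{\minimize}{minimize}

\title{Hidden Convexity and Loss of Consensus in\\ Distributed Low-rank Matrix Factorization with Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
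\maketitle

\begin{abstract}
In DGD+LOCAL, the nodes of a network gossip one factor of a low-rank matrix and keep their blocks of the other factor private. On exactly low-rank data this algorithm can reach exact consensus with a constant stepsize $\mu$. We study what it does on noisy data. First, if the stacked local gradients at the centralized solution have full column rank, the error infinitely often exceeds a positive constant that depends on neither $\mu$ nor the initialization. Second, we identify the long-run output for least-squares recovery of a matrix of known rank from locally identifiable measurements, as the noise level $\delta$ tends to zero with $\mu$ fixed. We assume that the noiseless run converges to a strictly stable solution and that the updates carry a tiny random dither (size $e^{-1/\delta}$ suffices). With high probability, from time $O(\delta^{-2})$ until time $\exp(c\delta^{-2})$, the time-averaged error is then given to first order by an explicit convex program, whose constraint is the linear stability of the algorithm itself. For evenly distributed PCA with lazy weights and small $\mu$, the solution retains at least half of the subspace error that the nodes would make without communicating. For heterogeneous noise the program also has a sharp threshold in the weight decay on the private factor: the first-order bias stays bounded away from zero as $\mu\to0$ below the threshold, and is $O(\mu^2)$ above it.
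\end{abstract}

\section{Introduction}

Low-rank matrix problems are often solved by writing the unknown as $X=UV^\T$ and running gradient descent on the factors. In the centralized setting this approach is well understood, and its guarantees typically degrade gracefully when noise is added to the data~\cite{chi,ge}.

Zhu, Li, Yang, Tang, and Wakin~\cite{zhu} carried the approach to networks in which node $j$ holds a block of columns. In their algorithm, DGD+LOCAL, each node averages a copy $U^j$ of $U$ with its neighbors, as in distributed gradient descent (DGD)~\cite{nedic}, and updates its block $V_j$ of $V$ on its own. The iteration is gradient descent on an objective with a consensus penalty. They observed that the symmetry $(U,V)\mapsto(aU,V/a)$ of the loss forces every critical point of that objective to be in exact consensus. For a data matrix of rank at most $r$, the width of the factors, they deduced almost sure convergence to a global minimizer with a constant stepsize, conditioned on the iterates staying in a given ball. The geometric analysis was extended to other recovery problems in~\cite{li}.

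The motivating problem, however, is low-rank \emph{approximation}, where the data do not have rank $r$. Here the theory of DGD suggests that a constant stepsize $\mu$ should leave a bias of order $\mu$~\cite{yuan,zeng,daneshmand}. That theory assumes Lipschitz gradients together with some form of boundedness. Without such assumptions, DGD is known to diverge from suitably chosen initial points~\cite{hong}.

In this work we show that the order-$\mu$ prediction fails for DGD+LOCAL from \emph{every} initial point, and that the cause is the symmetry exploited in~\cite{zhu}. When the nodes disagree about the best $U$, the algorithm can lower the consensus penalty, without changing the loss, by shrinking $U$ and enlarging $V$. This raises the effective stepsize $\mu V^\T V$ of the $U$ update. Under a rank condition on the local gradients, Theorem~\ref{thm:floor} turns this observation into an error floor that is independent of $\mu$. It concerns the unmodified algorithm, fixed data, and arbitrary smooth losses.

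Our main result, Theorem~\ref{thm:main}, determines where the drift ends. It covers least-squares recovery of a rank-$r$ matrix from any locally identifiable linear measurements, which includes instances of PCA, matrix completion, and matrix sensing, on any connected aperiodic network. We encode the effective stepsize in an $r\times r$ positive definite matrix $T$. To leading order in the noise level $\delta$, the penalized objective is jointly convex in $T$ and the estimation errors. The set of $T$ at which the iteration is linearly stable is convex as well. We prove that DGD+LOCAL solves the resulting convex program: for small $\delta$, with high probability, it approaches the solution set in $O(\delta^{-2})$ iterations and stays there exponentially long, and the solution gives its time-averaged error to first order in $\delta$. We assume that the noiseless run converges to a strictly stable exact solution, as in the conclusion of~\cite{zhu}, and that the updates carry a random dither, which may be smaller than every power of $\delta$.

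The program has two notable consequences. For PCA with evenly spread data it can be solved in closed form (Corollary~\ref{cor:pca}). With the lazy weights of~\cite{zhu} and a small stepsize, the nodes end with at least half of the first-order subspace error they would have had alone, however many nodes there are. The program also shows how to prevent this (Theorem~\ref{thm:threshold}). Weight decay on $V$ alone, above an explicit threshold, reduces the first-order bias from order one to $O(\mu^2)$, and any smaller decay coefficient leaves it of order one.

Exact decentralized PCA is possible with algorithms that keep additional tracking variables~\cite{ye,gang}; our subject is the simpler iteration without them. The mechanism that stops its drift is known from the \emph{edge of stability} in neural network training~\cite{cohen21}. Damian, Nichani, and Lee~\cite{damian} showed, for one unstable eigenvalue and under assumptions on the trajectory, that oscillations make gradient descent behave as if its sharpness were constrained. Cohen et al.~\cite{cohen25} derived a flow for several eigenvalues informally, and Berthier~\cite{berthier} obtained it near a valley of minimizers by the method of multiple scales; see also~\cite{averaging} for averaging theorems. We borrow this mechanism and prove the consequence of it that we need. In these works the constrained problem is nonconvex in general. What is particular to DGD+LOCAL is that gossip itself drives the iterates to the edge, however small the stepsize, and that the constrained problem is convex, so that the limit can be computed.

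Our main results are in Section~\ref{sec:recovery}. They rest on the general analysis in Section~\ref{sec:general}. The longer proofs are in the appendices.

\section{General Analysis of Constant-Stepsize DGD+LOCAL}
\label{sec:general}

Partition $X=[X_1\ \cdots\ X_J]\in\R^{n\times m}$ by columns among $J\ge2$ nodes, and partition every $m\times r$ matrix by rows in the same way. The centralized problem is
\begin{equation}\label{eq:central}
\minimize_{U\in\R^{n\times r},\,V\in\R^{m\times r}}\ \phi(UV^\T)=\sum_{j=1}^J\phi_j(UV_j^\T).
\end{equation}
Throughout, the mixing matrix $W$ is symmetric and stochastic, with eigenvalues
\[
1=\lambda_1>\lambda_2\ge\cdots\ge\lambda_J>-1,
\]
and $L=I-W$. A tuple $E=(E_1,\dots,E_J)$ of $n\times r$ matrices is identified with the $nJ\times r$ matrix obtained by stacking. Matrices of size $J\times J$ act on the node index, so $(LE)_j=\sum_iL_{ji}E_i$. We write $E_\perp$ for $E$ minus its average over the nodes. Norms are Euclidean or Frobenius, except for the operator norm $\|\cdot\|_2$, and $\dagger$ denotes the pseudoinverse.

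\subsection{Formulation as Gradient Descent}

From now on $U=(U^1,\dots,U^J)$ denotes the local copies. DGD+LOCAL~\cite{zhu} is the iteration
\begin{equation}\label{eq:dgd}
\begin{aligned}
U^j(k+1)&=\textstyle\sum_iW_{ji}U^i(k)-\mu\nabla\phi_j\big(U^j(k)V_j(k)^\T\big)V_j(k),\\
V_j(k+1)&=V_j(k)-\mu\nabla\phi_j\big(U^j(k)V_j(k)^\T\big)^\T U^j(k).
\end{aligned}
\end{equation}
With $z=(U,V)$, it is the case $\kappa=\alpha=0$ of
\begin{equation}\label{eq:gd}
z(k+1)=z(k)-\nabla f(z(k))+\alpha\xi(k),
\end{equation}
where
\begin{equation}\label{eq:f}
f(z)=\mu\sum_j\phi_j(U^jV_j^\T)+\frac12\ip{U}{LU}+\frac\kappa2\|V\|^2.
\end{equation}
Here $\kappa\ge0$ is a weight decay on the private factor. The dither vectors $\xi(k)$ are i.i.d., with a fixed bounded density supported in the unit ball.

We judge the copy $U^i$ through the product $U^iV^\T$. Unlike $U^i-U^j$, differences of these products cannot be made small by rescaling the factors.

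\subsection{An Error Floor}

Our first result shows that no constant stepsize brings~\eqref{eq:dgd} permanently close to a centralized solution at which the nodes disagree.

\begin{thm}\label{thm:floor}
Suppose each $\nabla\phi_j$ is $\beta$-Lipschitz. Let $X^\star=PQ^\T$ have rank $r$, with $Q^\T Q=I_r$, and put $G_j=\nabla\phi_j(X_j^\star)Q_j$. Suppose that $\sum_jG_j=0$, as holds when $(P,Q)$ is a critical point of~\eqref{eq:central}, and that $\sigma_r(G)>0$. Then for every $\mu>0$ and every initialization, the iterates~\eqref{eq:dgd} satisfy
\[
\limsup_{k\to\infty}\ \max_i\|U^i(k)V(k)^\T-X^\star\|\ \ge\ \frac{c\,\sigma_r(G)}{\beta+\|\nabla\phi(X^\star)\|/\sigma_r(X^\star)},
\]
where $c>0$ depends only on $W$ and $r$.
\end{thm}

Theorem~\ref{thm:floor} is proved in Appendix~\ref{app:floor}.

\begin{remark}
Let $\phi(X)=\frac12\|X-Y\|^2$ and let $X^\star$ be a best rank-$r$ approximation of $Y$. If $Y$ has rank $r$, then $G=0$, in agreement with~\cite{zhu}. Suppose instead that $Y$ has full column rank, so that $\ker(X^\star-Y)$ is the range of $Q$. If $Gp=0$ with $p\ne0$, each vector $Q_jp$, padded with zeros, lies in this range, and one of them is nonzero. Hence $\sigma_r(G)>0$ whenever $X^\star$ keeps rank $r$ after deleting the columns of any one node.
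\end{remark}

\subsection{Algorithmic Analysis near a Manifold of Solutions}

We next consider~\eqref{eq:gd} for a general family $f=f_\delta$ that is smooth in $(\delta,z)$. Suppose that $f_0$ and $\nabla f_0$ vanish on a closed smooth submanifold $\cM\subset\R^d$. For $u\in\cM$ let $H(u)=\nabla^2f_0(u)$, and define the \emph{stable set}
\[
\cK=\{u\in\cM:\ H(u)\preceq2I\}.
\]
We call $u$ \emph{strictly stable} if $H(u)\prec2I$. We use four conditions.
\begin{enumerate}
\item[(C1)] Each $H(u)$ is positive semidefinite, and its kernel is the tangent space of $\cM$ at $u$. The set $\cK$ is nonempty and compact.
\item[(C2)] There are a smooth $h:\cM\to\R$ and maps $\iota_\delta:\cM\to\R^d$, smooth in $(\delta,u)$ and with $\iota_0(u)=u$, such that locally uniformly in $u$,
\[
f_\delta(\iota_\delta(u))=\delta^2h(u)+O(\delta^3),\qquad\nabla f_\delta(\iota_\delta(u))=O(\delta^2).
\]
\item[(C3)] At each $u\in\cK$ there is a tangent vector $e$ with $\nabla^3f_0(u)[e,w,w]<0$ for all nonzero $w\in\ker(2I-H(u))$.
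\item[(C4)] There is $D>0$ such that at each $u\in\cK$ some tangent vector $e$ satisfies $\|e\|\le D$, $\nabla^3f_0(u)[e,w,w]\le0$ for all $w\in\ker(2I-H(u))$, and $\ip{\grad h(u)}{e}\le\min_{\cK}h-h(u)$.
\end{enumerate}
Let $\cK^\star$ be the set of minimizers of $h$ on $\cK$. The dither size is a fixed function $\alpha=\alpha(\delta)>0$ with
\begin{equation}\label{eq:dither}
\alpha/\delta^2\to0\quad\text{and}\quad\delta^2\log(1/\alpha)\to0\qquad\text{as }\delta\to0.
\end{equation}
Both $\alpha=\delta^3$ and $\alpha=e^{-1/\delta}$ qualify.

\begin{thm}\label{thm:general}
Assume (C1)--(C4) and~\eqref{eq:dither}. For every $\eta>0$ there are $\rho,\tau,c,\delta_0>0$ such that, if $0<\delta<\delta_0$ and $\dist(z(0),\cK)\le\rho$, the following hold with probability at least $1-e^{-c/\delta^2}$.
\begin{enumerate}
\item For all $k\in[\tau/\delta^2,e^{c/\delta^2}]$, we have $\dist(z(k),\cK^\star)\le\eta$.
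\item There are points $u(k)\in\cM$ within $\eta$ of $\cK^\star$ such that, for every interval $\cI$ of at least $\delta^{-2}$ integers in this range and every smooth function $\psi$,
\[
\frac1{|\cI|}\sum_{k\in\cI}\|z(k)-\iota_\delta(u(k))\|^2\le C\delta^2,\qquad
\Big|\frac1{|\cI|}\sum_{k\in\cI}\big[\psi(z(k))-\psi(\iota_\delta(u(k)))\big]\Big|\le C_\psi\delta^2.
\]
\end{enumerate}
The constants $C$ and $C_\psi$ do not depend on $\eta$ or $\delta$.
\end{thm}

Theorem~\ref{thm:general} is proved in Appendix~\ref{app:general}. Condition (C4) is strong, since it excludes spurious stationary points of a problem with an eigenvalue constraint. We now show that distributed matrix recovery satisfies it.

\section{Analysis of Noisy Distributed Matrix Recovery}
\label{sec:recovery}

\subsection{Problem Formulation}

Let $X^\circ=PQ^\T$ have rank $r$, with $Q^\T Q=I_r$. Node $j$ observes $\cA_j(X_j^\circ)+\delta\zeta_j$, where $\cA_j$ is linear and $\zeta=(\zeta_1,\dots,\zeta_J)$ is an arbitrary fixed vector. Let $f_\delta$ be the function~\eqref{eq:f} with
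\begin{equation}\label{eq:model}
\phi_j(X_j)=\tfrac12\|\cA_j(X_j-X_j^\circ)-\delta\zeta_j\|^2,\qquad\kappa=\gamma\mu^2\delta^2,
\end{equation}
where $\gamma\ge0$ is fixed. The algorithm of~\cite{zhu} has $\gamma=0$. We write $\cA(X)=(\cA_j(X_j))_j$ and assume throughout this section that $X^\circ$ is \emph{locally identifiable}:
\begin{equation}\label{eq:ident}
\cA\text{ is injective on }\{E_0Q^\T+PN^\T:\ E_0\in\R^{n\times r},\ N\in\R^{m\times r}\}.
\end{equation}
This condition concerns the pooled measurements. No single node needs to be able to recover its own block.

The exact solutions of the noiseless problem form the closed manifold
\[
\cM=\{z:\ U^1=\cdots=U^J,\ U^1V^\T=X^\circ\}=\{u_R:\ R\in\R^{r\times r}\text{ invertible}\},
\]
where $u_R$ has $U^j=PR^{-\T}$ and $V=QR$. The \emph{effective stepsize} of a point $z$ is
\[
T(z)=\mu\,Q^\T VV^\T Q,\qquad\text{so that}\qquad T(u_R)=\mu RR^\T.
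\]

We now define the convex program. For $E=(E_1,\dots,E_J)$ and $N\in\R^{m\times r}$ put
\[
\cL(E,N)=\big(\cA_j(E_jQ_j^\T+PN_j^\T)\big)_j.
\]
For $T\succ0$, define a symmetric operator $\Theta(T)$ on measurement vectors $y=(y_j)_j$ by
\begin{equation}\label{eq:theta}
\ip{y}{\Theta(T)y}=\sum_{i,j}[(I+W)^{-1}]_{ij}\ip{\hat y_iQ_i}{\hat y_jQ_jT}
+\frac{\mu^2}2\sum_j\ip{\hat y_j^\T P}{\hat y_j^\T PT^{-1}},\qquad\hat y_j=\cA_j^*y_j.
\end{equation}
The program is
\begin{equation}\label{eq:program}
\begin{aligned}
\minimize_{E,\,N,\,T}\quad&\tfrac12\|\cL(E,N)-\zeta\|^2+\tfrac12\ip{E}{LET^{-1}}+\tfrac\gamma2\tr T\\
\text{subject to}\quad&Q^\T N=0,\qquad T\succ0,\qquad\Theta(T)\preceq I.
\end{aligned}
\end{equation}
The function $(B,T)\mapsto\tr(BT^{-1}B^\T)$ is jointly convex. Taking $B=L^{1/2}E$ shows that the objective is convex. For each $y$, the expression~\eqref{eq:theta} is a linear function of $T$ plus a convex one. Thus~\eqref{eq:program} is a convex program. A similar matrix variable appears, by design, in convex multi-task feature learning~\cite{argyriou}.

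For comparison, let $(E^c,N^c)$ minimize $\|\cL(E,N)-\zeta\|$ subject to $E_1=\cdots=E_J$ and $Q^\T N=0$. This is the first-order error of centralized least squares. The heterogeneity of the noise is measured by
\begin{equation}\label{eq:G0}
G_j^\circ=(\cA_j^*e_j^\circ)Q_j,\qquad e^\circ=\zeta-\cL(E^c,N^c).
\end{equation}
The map $\zeta\mapsto G^\circ$ is linear. Unless it vanishes identically, $G^\circ\ne0$ for almost every $\zeta$.

\subsection{Geometric Analysis}

The next result relates~\eqref{eq:program} to the landscape of $f_\delta$.

\begin{prop}\label{prop:geometry}
Assume~\eqref{eq:ident}.
\begin{enumerate}
\item For each $T\succ0$, the objective in~\eqref{eq:program} has a unique minimizer $(E(T),N(T))$ subject to $Q^\T N=0$. This minimizer is smooth in $T$, and the minimum value $F(T)$ is smooth and convex.
\item A point $u\in\cM$ lies in $\cK$ if and only if $\Theta(T(u))\preceq I$. It is strictly stable if and only if $\Theta(T(u))\prec I$.
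\item If a strictly stable point exists, then~\eqref{eq:program} has a nonempty compact solution set, and (C1)--(C4) hold with $h(u)=\mu F(T(u))$ and
\begin{equation}\label{eq:iota}
\iota_\delta(u_R):\qquad U^j=(P+\delta E_j(T))R^{-\T},\quad V=(Q+\delta N(T))R,\qquad T=\mu RR^\T.
\end{equation}
\item If $\gamma=0$ and $G^\circ\neq0$, every solution of~\eqref{eq:program} has $\lambda_{\max}(\Theta(T))=1$.
\end{enumerate}
\end{prop}

Proposition~\ref{prop:geometry} is proved in Appendix~\ref{app:geometry}.

\subsection{Long-run Behavior of DGD+LOCAL}

We can now state our main result.

\begin{thm}\label{thm:main}
Consider the iteration~\eqref{eq:gd} for the model~\eqref{eq:model}, with $\mu>0$ and $\gamma\ge0$ fixed. Assume local identifiability~\eqref{eq:ident} and the dither condition~\eqref{eq:dither}. Fix an initial point from which the noiseless iteration ($\delta=\alpha=0$) converges to a strictly stable point of $\cM$.

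Then for every $\eta>0$ there are $\tau,c,\delta_0>0$ such that, for $0<\delta<\delta_0$, the following hold with probability at least $1-e^{-c/\delta^2}$, for all $k\in[\tau/\delta^2,e^{c/\delta^2}]$ and all intervals $\cI$ of at least $\delta^{-2}$ integers in this range.
\begin{itemize}
\item Effective stepsize: $T(z(k))$ is within $\eta$ of the $T$ component of a solution of~\eqref{eq:program}.
\item Output: there is a solution $(E^\star,N^\star,T^\star)$ of~\eqref{eq:program}, possibly depending on $\cI$, such that for every node $i$,
\begin{equation}\label{eq:output}
\Big\|\frac1{|\cI|}\sum_{l\in\cI}U^i(l)V(l)^\T-X^\circ-\delta\big(E_i^\star Q^\T+PN^{\star\T}\big)\Big\|\le\eta\delta.
\end{equation}
\item Stability: $\frac1{|\cI|}\sum_{l\in\cI}\|U^i(l)V(l)^\T-X^\circ\|^2\le C\delta^2$ for every $i$, with $C$ independent of $\eta$ and $\delta$.
\item Edge of stability: if $\gamma=0$ and $G^\circ\ne0$, then $|\lambda_{\max}(\nabla^2f_\delta(z(k)))-2|\le\eta$.
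\end{itemize}
\end{thm}

\begin{proof}
A strictly stable point exists by hypothesis. By Proposition~\ref{prop:geometry}, Theorem~\ref{thm:general} therefore applies, and $\cK^\star$ consists of the $u\in\cM$ for which $T(u)$ is optimal in~\eqref{eq:program}. We use that theorem with a tolerance $\eta'$, to be taken small in terms of $\eta$, and obtain a radius $\rho$.

At some time $k_1$ the noiseless iterate is within $\rho/2$ of $\cK$. The first $k_1$ steps depend continuously on $\delta$ and on the bounded dither. So for small $\delta$, every realization has $\dist(z(k_1),\cK)\le\rho$. We apply Theorem~\ref{thm:general} from time $k_1$ and increase $\tau$ by one to absorb the shift.

The first claim follows from the continuity of $T(\cdot)$. The last follows from the continuity of the Hessian, because parts 2 and 4 of Proposition~\ref{prop:geometry} give $\lambda_{\max}(H)=2$ on $\cK^\star$.

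For the other two claims, let $\psi_i(z)=U^iV^\T$ and $T_l=T(u(l))$. By~\eqref{eq:iota},
\[
\psi_i(\iota_\delta(u(l)))=X^\circ+\delta\big(E_i(T_l)Q^\T+PN(T_l)^\T\big)+O(\delta^2).
\]
The stability claim follows from this identity and the mean-square bound in Theorem~\ref{thm:general}. As $\eta'\to0$, the triples $(E(T_l),N(T_l),T_l)$ approach the solution set of~\eqref{eq:program} uniformly. That set is convex, so their average over $\cI$ approaches it too. Finally, Theorem~\ref{thm:general} shows that the averages of $\psi_i(z(l))$ and $\psi_i(\iota_\delta(u(l)))$ differ by $O(\delta^2)$. Taking $\eta'$ and then $\delta_0$ small gives~\eqref{eq:output}.
\end{proof}

\begin{remark}
For fully observed data, \cite[Theorem 9]{zhu} states that a randomly initialized noiseless run converges almost surely to a point of $\cM$, conditioned on the run and its limit points staying in a ball, when $\mu$ is small in terms of that ball and all $W_{jj}>1/2$. The stepsize bound there makes the limit strictly stable. Theorem~\ref{thm:main} thus describes what becomes of those runs under small noise and dither.
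\end{remark}

\begin{remark}
The constants in Theorem~\ref{thm:main} depend on $\mu$, so the consequences below take $\delta\to0$ before $\mu\to0$. Theorem~\ref{thm:floor} is our result for fixed data and all $\mu$. The dither is used only to stop the iterates from lingering near unstable points of $\cM$, a delay that can occur in slowly varying deterministic maps~\cite{baesens}. We do not claim~\eqref{eq:output} without dither or beyond time $e^{c/\delta^2}$.
\end{remark}

\subsection{Loss and Recovery of Consensus}

We first solve~\eqref{eq:program} for the matrix approximation problem of~\cite{zhu}, when the signal is spread evenly over the nodes. Let $\Pi$ be the projector onto the orthogonal complement of the column space of $X^\circ$. In~\eqref{eq:output}, $\Pi E_i^\star$ is the first-order subspace error of node $i$.

\begin{cor}\label{cor:pca}
Suppose that each $\cA_j$ is the identity, $Q_j^\T Q_j=I/J$, $\gamma=0$, and a strictly stable point exists. Put $E_j^{\rm loc}=J\,\Pi\zeta_jQ_j$. Every solution of~\eqref{eq:program} satisfies
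\[
(\Pi E_j^\star)_j=(I+L/s_\mu)^{-1}E^{\rm loc},\qquad
s_\mu=\frac{1+\lambda_J}2\left(1+\sqrt{1-\frac{2\mu^2\|X^\circ\|_2^2}{J(1+\lambda_J)}}\right).
\]
In particular, $\|(\Pi E_j^\star)_j\|\ge\frac{s_\mu}{s_\mu+1-\lambda_J}\|E^{\rm loc}\|$, and this factor tends to $(1+\lambda_J)/2$ as $\mu\to0$.
\end{cor}

\begin{proof}
Let $\widehat Q$ be block diagonal with blocks $Q_j$, so that $\sqrt J\,\widehat Q$ has orthonormal columns. On $n\times m$ matrices,
\[
\Theta(T)y=y\,\widehat Q\big((I+W)^{-1}\otimes T\big)\widehat Q^\T+\tfrac{\mu^2}2PT^{-1}P^\T y.
\]
This is a Kronecker sum. With $t=\lambda_{\max}(T)$, we therefore have
\[
\lambda_{\max}(\Theta(T))=\frac{t}{J(1+\lambda_J)}+\frac{\mu^2}2\lambda_{\max}(PT^{-1}P^\T)\ \ge\ \frac{t}{J(1+\lambda_J)}+\frac{\mu^2\|X^\circ\|_2^2}{2t},
\]
with equality for $T=tI$. The largest $t$ for which the right side is at most $1$ is $Js_\mu$. Hence $Js_\mu I$ is feasible and dominates every feasible $T$. It is optimal because the objective is nonincreasing in $T$.

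At this $T$, the normal equations for $E_j'=\Pi E_j$ read $E'/J+LE'/(Js_\mu)=E^{\rm loc}/J$, which is the stated formula. The objective is convex, and its first term is strictly convex in $\cL(E,N)$, so $\cL(E,N)$ is the same for all solutions. The same is then true of $\Pi E_j=J\,\Pi\cL(E,N)_jQ_j$. The norm bound follows from $\|L\|_2=1-\lambda_J$.
\end{proof}

Here $E_j^{\rm loc}$ is the first-order subspace error of node $j$ fitting its own block alone. The centralized error is the average of the $E_j^{\rm loc}$, and for i.i.d.\ centered noise entries its variance is $J$ times smaller. If all $W_{jj}>1/2$, then $\lambda_J>0$, and the factor in Corollary~\ref{cor:pca} exceeds $1/2$ for small $\mu$. Communication then improves the root-mean-square error by less than a factor of $2$, whereas pooling the data improves it by $\sqrt J$. In this balanced case the network average of the $\Pi E_j^\star$ still equals the centralized error; it is the individual copies that lose accuracy.

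We return to general measurements and determine how much weight decay restores consensus.

\begin{thm}\label{thm:threshold}
Assume~\eqref{eq:ident} and $G^\circ\ne0$, fix $\gamma\ge0$, and let
\[
\gamma_c=\lambda_{\max}\big(G^{\circ\T}L^\dagger G^\circ\big)>0.
\]
There are $c,C,\mu_0>0$, independent of $\mu$, such that for $0<\mu<\mu_0$ a strictly stable point exists and every solution of~\eqref{eq:program} has the following properties.
\begin{enumerate}
\item If $\gamma<\gamma_c$, then $\|E_\perp^\star\|\ge c$.
\item If $\gamma>\gamma_c$, then $\|(E^\star,N^\star)-(E^c,N^c)\|\le C\mu^2$.
\end{enumerate}
\end{thm}

Theorem~\ref{thm:threshold} is proved in Appendix~\ref{app:threshold}. In the setting of Theorem~\ref{thm:main}, it shows that below the threshold the time-averaged estimates disagree by a fixed multiple of $\delta$, however small $\mu$ is. Above the threshold they are within $O((\mu^2+\eta)\delta)$ of the first-order centralized estimate.

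\begin{remark}
The threshold has a simple explanation. The infimum over all $T\succ0$ of the last two terms in~\eqref{eq:program} is $\sqrt\gamma\,\|L^{1/2}E\|_*$, by the variational formula for the nuclear norm~\cite{argyriou}. Decay on the private factor thus turns the quadratic consensus penalty into a nonsmooth one, which becomes exact at $\gamma_c$. The remaining $O(\mu^2)$ bias arises because stability prevents $T$ from reaching zero.
\end{remark}

\appendix

\section{Proof of Theorem~\ref{thm:floor}}
\label{app:floor}

We track $\|V\|^2-\|U\|^2$, which centralized gradient flow conserves~\cite{du}. The argument is a dynamic counterpart of~\cite[Proposition 3]{zhu}.

Write $s=\sigma_r(G)$, $\sigma=\sigma_r(X^\star)$, and $\Lambda=\|\nabla\phi(X^\star)\|$, so that $s\le\|G\|\le\Lambda$. Let $\eta=\theta s/(\beta+\Lambda/\sigma)$, and note that $\eta/\sigma\le\theta$. Suppose, after shifting time, that
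\[
\|U^i(k)V(k)^\T-X^\star\|\le\eta\qquad\text{for all $i$ and all }k\ge0.
\]
We derive a contradiction when $\theta$ is small in terms of $W$ and $r$. Implied constants depend only on $W$ and $r$, and a subscript $+$ denotes the next iterate.

\paragraph{The local gradients.}
Since $\eta<\sigma$, the matrix $V$ has rank $r$. If $\Pi_V$ projects onto its range, then $\|X^\star(I-\Pi_V)\|\le\eta$. The ranges of $Q$ and $V$ have equal dimension, so
\[
\|(I-QQ^\T)\Pi_V\|=\|(I-\Pi_V)Q\|\le\eta/\sigma.
\]
Thus $R=Q^\T V$ is invertible, $\|V-QR\|\le(\eta/\sigma)\|V\|$, and $\|R\|\ge\|V\|/2$. The gradients $B_j=\nabla\phi_j(U^jV_j^\T)V_j$ therefore satisfy
\begin{equation}\label{eq:B}
\|B-GR\|\le(\beta\eta+\Lambda\eta/\sigma)\|V\|=\theta s\|V\|,\qquad\text{and hence}\qquad\|B\|\ge s\|V\|/4.
\end{equation}

\paragraph{The effective stepsize is small.}
Put $t=\mu s\|V\|^2/\sigma$ and $S=R_+^{-\T}R^\T$. At all times $U^iR^\T=U^iV^\T Q=P+O(\eta)$. Multiplying $U_+=WU-\mu B$ on the right by $R^\T$ gives, for every $i$,
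\[
P(S-I)+\mu G_iRR^\T=O\big(\eta(1+\|S-I\|)+\theta t\sigma\big).
\]
Averaging over $i$ removes the second term on the left. So each of the two terms obeys this bound separately. Since $\|P(S-I)\|\ge\sigma\|S-I\|$ and $\mu\|GRR^\T\|\ge t\sigma/(4\sqrt r)$, for small $\theta$ we obtain
\[
\|S-I\|+t=O(\eta/\sigma).
\]
In particular, $V(k)$ is bounded. Moreover $R_+=S^{-\T}R$, so $\|R_+-R\|=O(\eta/\sigma)\|V\|$ and $\|V_+\|=O(\|V\|)$. By~\eqref{eq:B} and $\|G\|\eta/\sigma\le\theta s$,
\begin{equation}\label{eq:Bslow}
\|B_+-B\|=O(\theta s\|V\|).
\end{equation}

\paragraph{The imbalance grows.}
Let $\Delta=U_+-U=-LU-\mu B$. By~\eqref{eq:B} and $\sum_jG_j=0$, the node average of $\Delta$ is $O(\mu\theta s\|V\|)$. Also $\Delta_+=W\Delta-\mu(B_+-B)$, and $W$ is a strict contraction on tuples with zero average. Young's convolution inequality and~\eqref{eq:Bslow} give
\begin{equation}\label{eq:Dsum}
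\sum_{k<K}\|\Delta(k)\|^2\le O(\|\Delta(0)\|^2)+O(\theta^2)\,\mu^2s^2\sum_{k<K}\|V(k)\|^2.
\end{equation}
Let $b=\|V\|^2-\|U\|^2$. The scaling symmetry gives $\ip{U}{B}=\sum_j\ip{V_j}{\nabla\phi_j(U^jV_j^\T)^\T U^j}$. Using this and $0\preceq L\preceq2I$,
\[
b_+-b=2\ip{U}{LU}-\|\Delta\|^2+\|V_+-V\|^2\ \ge\ \|LU\|^2-\|\Delta\|^2\ \ge\ \tfrac12\mu^2\|B\|^2-2\|\Delta\|^2.
\]
Summing and applying~\eqref{eq:B} and~\eqref{eq:Dsum}, we find for small $\theta$ that
\[
\|V(K)\|^2-\|U(K)\|^2\ge b(0)-O(\|\Delta(0)\|^2)+\frac{\mu^2s^2}{64}\sum_{k<K}\|V(k)\|^2.
\]
Since $V$ is bounded, it follows that $U$ is bounded and $V(k)\to0$. Then $U^iV^\T\to0$, contradicting $\|U^iV^\T\|\ge\sigma-\eta>0$. \qed

\section{Proof of Theorem~\ref{thm:general}}
\label{app:general}

Write $\eps=\delta^2$. Constants in this appendix are uniform over a small fixed neighborhood of $\cK$ and over small $\delta$.

\subsection{One-step Estimates}

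Let $\cM_\delta$ be the image under $\iota_\delta$ of a relatively compact open neighborhood of $\cK$ in $\cM$. For small $\delta$ it is a submanifold, and the nearest-point projection $\pi_\delta$ onto it is smooth in $(\delta,z)$ near $\cK$. Put $v=\pi_\delta(z)$ and $w=z-v$, and let $\Pi_v$ project onto the tangent space of $\cM_\delta$ at $v$.

By (C2), the smooth function $f_\delta(v)+\ip{\nabla f_\delta(v)}{w}$ of $(\delta,z)$ is $O(\delta^2)$. It therefore equals $\eps h_\delta(z)$, with $h_\delta$ jointly smooth and $h_0=h$ on $\cM$. The function $g_\delta=f_\delta-\eps h_\delta$ is $O(\|w\|^2)$, so $\nabla g_\delta=0$ on $\cM_\delta$, and $g_0=f_0$. Its Hessian $H_v=\nabla^2g_\delta(v)$ vanishes on the tangent space. By (C1) and continuity, it is uniformly positive definite on the normal space. The iteration becomes
\[
z_+=z-\nabla g_\delta(z)+p,\qquad p=-\eps\nabla h_\delta(z)+\alpha\xi=O(\eps).
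\]

\begin{lem}\label{lem:step}
There is a smooth function $q=q_\delta(z)$, bounded above and below by positive multiples of $\|w\|^2$, such that
\begin{align}
v_+-v&=-\tfrac12\Pi_v\nabla^3g_\delta(v)[w,w]+\Pi_vp+O(\|w\|^3+\eps\|w\|+\eps^2),\label{eq:v}\\
w_+&=(I-H_v)w+O(\|w\|^2+\eps),\label{eq:w}\\
q_+-q&=-\ip{w}{(2I-H_v)w}+O\big(\|w\|^2\|(2I-H_v)w\|+\|w\|^4+\eps\|w\|+\eps^2\big).\label{eq:q}
\end{align}
\end{lem}

\begin{proof}
Taylor's formula gives
\[
z_+-v=(I-H_v)w-\tfrac12\nabla^3g_\delta(v)[w,w]+p+O(\|w\|^3).
\]
Split this vector into its normal part $a=O(\|w\|+\eps)$ and its tangential part $t=O(\|w\|^2+\eps)$ at $v$. Since $\pi_\delta(v+a)=v$ and $D\pi_\delta(v)=\Pi_v$, we have $v_+=v+t+O((\|a\|+\|t\|)\|t\|)$. This proves~\eqref{eq:v} and~\eqref{eq:w}.

For~\eqref{eq:q}, first take $p=0$ and let $q^0=\ip{w}{H_v^\dagger w}$. The same expansions and Taylor's formula in $w$ give
\[
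q^0_+-q^0=-\ip{w}{(2I-H_v)w}+c_v(w)+O(\|w\|^4),
\]
where $c_v$ is a cubic form depending smoothly on $(\delta,v)$. Define $q=q^0+\frac12c_v(w)$. In $q_+-q$ the cubic terms combine to $\frac12(c_v(w)+c_{v_+}(w_+))$. Since $c_v$ is odd and $w_+=-w+(2I-H_v)w+O(\|w\|^2)$, this is $O(\|w\|^2\|(2I-H_v)w\|+\|w\|^4)$. Finally $\nabla q=O(\|w\|)$, so restoring $p$ changes $q_+$ by $O(\eps\|w\|+\eps^2)$.
\end{proof}

\subsection{Confinement near the Stable Set}

The next lemma holds for every realization of the dither.

\begin{lem}\label{lem:window}
There are $C_1,\rho_1>0$ with the following property. If $\rho\le\rho_1$, $\delta\le\rho^2$, and $\dist(z(s),\cK)\le\rho$, then for $s\le k\le s+\rho/\eps$,
\[
\|z(k)-z(s)\|\le C_1\rho,\qquad\sum_{l=s}^k\|w(l)\|^2\le C_1\rho.
\]
\end{lem}

\begin{proof}
We combine two inequalities. For the first, let $u\in\cK$ and take $e$ from (C3). The matrix $2I-H(u)$ is positive semidefinite, and $-\nabla^3f_0(u)[e,\cdot,\cdot]$ is positive definite on its kernel. Hence $-\frac12\nabla^3f_0(u)[e,\cdot,\cdot]+b(2I-H(u))\succ0$ for some $b>0$. By~\eqref{eq:v}, \eqref{eq:q}, and continuity, for $z$ in a ball around $u$ and small $\delta$,
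\begin{equation}\label{eq:sum}
c\|w\|^2\le\ip{e}{v_+-v}+b(q-q_+)+C\eps.
\end{equation}
By compactness of $\cK$, the radius of the ball, the constants $c,C$, and bounds on $b,\|e\|$ can be chosen uniformly in $u$.

For the second, let $u\in\cK$ be nearest to $z(s)$. Put $\bar v=\pi_\delta(u)=u+O(\delta)$ and $\Psi=\|v-\bar v\|^2+q$, which is comparable to $\|z-\bar v\|^2$. The normal part of $v-\bar v$ at $v$ is $O(\|v-\bar v\|^2)$, so
\[
\nabla^3g_\delta(v)[w,w,\Pi_v(v-\bar v)]=\ip{w}{(H_v-H_{\bar v})w}+O(\|v-\bar v\|^2\|w\|^2).
\]
When~\eqref{eq:v} and~\eqref{eq:q} are substituted into $\Psi_+-\Psi$, the terms $\ip{w}{H_vw}$ cancel. With $A=2I-H(u)=2I-H_{\bar v}+O(\delta)$, we get
\[
\Psi_+-\Psi\le-\ip{w}{Aw}+C\|w\|^2\|Aw\|+C(\|z-\bar v\|^2+\delta)\|w\|^2+C\eps(\|z-\bar v\|+\eps).
\]
Since $0\preceq A\preceq2I$, we have $C\|w\|^2\|Aw\|\le\ip{w}{Aw}+C^2\|w\|^4/2$. Also $\|w\|\le\|z-\bar v\|$. After enlarging $C$,
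\begin{equation}\label{eq:fejer}
\Psi_+-\Psi\le C(\|z-\bar v\|^2+\delta)\|w\|^2+C\eps(\|z-\bar v\|+\eps).
\end{equation}

Now let $\Lambda\ge2$, with $\Lambda\rho_1$ small, and suppose that $\|z(l)-\bar v\|\le\Lambda\rho$ for $s\le l\le k$, where $k\le s+\rho/\eps$. This holds for $k=s$. One step moves the iterate by $O(\Lambda\rho)$, so summing~\eqref{eq:sum} gives $\sum_{l=s}^k\|w(l)\|^2\le C\Lambda\rho$. Summing~\eqref{eq:fejer} then gives
\[
\|z(k+1)-\bar v\|^2\le C(\rho^2+\Lambda^3\rho^3+\Lambda\rho^2),
\]
with $C$ independent of $\Lambda$. This is at most $\Lambda^2\rho^2$ if $\Lambda$ is chosen large and then $\rho_1$ small. Induction on $k$ finishes the proof.
\end{proof}

Randomness enters only in the following lemma, which uses the coupling idea of~\cite{jin}.

\begin{lem}\label{lem:escape}
For each $u\in\cM\setminus\cK$ there are $r_u,C_u>0$ and $a_u>1$ such that, for small $\delta$ and all $s\ge0$, $\ell\ge1$, the probability that $z(s+1),\dots,z(s+\ell)$ all lie in the ball $B(u,r_u)$ is at most $C_ua_u^{-\ell}/\alpha$.
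\end{lem}

\begin{proof}
The symmetric matrix $I-H(u)$ has an eigenvalue below $-1$. Split vectors as $x=x'+x''$, where $x'$ lies in the span $\mathcal U$ of the eigenvectors with such eigenvalues. For some $\vartheta>0$, the matrix expands $x'$ by a factor of at least $1+4\vartheta$, and it does not expand $x''$. Choose $r_u$ so that $\|\nabla^2f_\delta-H(u)\|_2\le\vartheta$ on $B(u,r_u)$ for small $\delta$.

Let $x$ be the difference of two trajectories in this ball that receive the same dither. If $\|x''\|\le\|x'\|$, then
\[
\|x'_+\|\ge(1+2\vartheta)\|x'\|\ge\|x''_+\|.
\]
An initial difference in $\mathcal U$ therefore grows at rate at least $a_u=1+2\vartheta$.

Condition on all dither vectors except $\xi(s)$. On any line parallel to a fixed unit vector of $\mathcal U$, the values of $\xi(s)$ that keep all $\ell$ iterates in the ball form a set of diameter at most $2r_ua_u^{1-\ell}/\alpha$. The density of $\xi(s)$ is bounded and compactly supported, so Fubini's theorem gives the claim.
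\end{proof}

\begin{lem}\label{lem:confine}
For each $\rho\le\rho_1$ there is $c>0$ such that, for small $\delta$, if $\dist(z(0),\cK)\le\rho$, then with probability at least $1-e^{-c/\eps}$,
\[
\dist(z(k),\cK)\le(C_1+1)\rho\qquad\text{for all }k\le e^{c/\eps}.
\]
\end{lem}

\begin{proof}
Cover the compact set $\mathcal N=\{u\in\cM:\ \rho/2\le\dist(u,\cK)\le(C_1+2)\rho\}$ by finitely many balls $B(u_i,r_{u_i}/2)$ with $u_i\in\mathcal N$. Let $m_0$ be a large integer, independent of $\delta$, and let $\ell=\lfloor\rho/(m_0\eps)\rfloor$. Consider the event that no $\ell$ consecutive iterates with indices in $[1,2e^{c/\eps}]$ lie in a single ball $B(u_i,r_{u_i})$. By Lemma~\ref{lem:escape}, a union bound, and $\log(1/\alpha)=o(1/\eps)$, this event has probability at least $1-e^{-c/\eps}$ if $c$ and then $\delta$ are small. We work on this event.

Suppose $\dist(z(s),\cK)\le\rho$ with $s\le e^{c/\eps}$. By Lemma~\ref{lem:window}, the iterates stay within $(C_1+1)\rho$ of $\cK$ until time $s+\rho/\eps$. By induction, it suffices to find a later time in this window at which the distance is again at most $\rho$.

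The window contains $m_0$ disjoint blocks of $\ell$ indices after $s$. On one of them $\sum\|w\|^2\le C_1\rho/m_0$. On that block $\|w\|=O(m_0^{-1/2})$, and by~\eqref{eq:v} the point $v$ moves by $O(1/m_0)$. So all iterates of the block are within $O(m_0^{-1/2}+\delta)$ of one point $u\in\cM$. Choose $m_0$ large and $\delta$ small so that this is less than $\rho/2$ and less than every $r_{u_i}/2$. If these iterates were all farther than $\rho$ from $\cK$, then $u\in\mathcal N$, and the block would lie in one ball $B(u_i,r_{u_i})$. Our event excludes this.
\end{proof}

\subsection{Descent and Averaging}

\begin{lem}\label{lem:descent}
Fix $\tau>0$. Consider a sequence of realizations of~\eqref{eq:gd} on $0\le k\le\lfloor\tau/\eps\rfloor$, along which $\delta\to0$ and $\max_k\dist(z(k),\cK)\to0$. Every limit point $u_\tau$ of their final iterates satisfies $h(u_\tau)\le\min_\cK h+D^2/\tau$.
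\end{lem}

\begin{proof}
Pass to a subsequence whose final iterates converge to $u_\tau$. For each fixed $\rho\le\rho_1$, Lemma~\ref{lem:window} eventually applies at every starting index. By the Arzel\`a--Ascoli argument, along a further subsequence the functions
\[
t\mapsto z(\lfloor t/\eps\rfloor),\qquad t\mapsto\sum_{k<\lfloor t/\eps\rfloor}w(k)w(k)^\T
\]
converge uniformly on $[0,\tau]$ to Lipschitz functions $u(t)\in\cK$ and $\int_0^t\Omega$, with $\Omega\succeq0$. The matrix $\Omega$ plays the role of the oscillation covariance in~\cite{cohen25}.

Sum~\eqref{eq:v} and~\eqref{eq:q}. The error terms vanish in the limit, because $\sum\|w\|^2$ is bounded, $\max\|w\|\to0$, and $\alpha=o(\eps)$. For almost every $t$ we obtain
\begin{equation}\label{eq:limit}
\dot u=-\grad h(u)-\nu,\qquad\ip{\Omega}{2I-H(u)}=0,
\end{equation}
where $\nu$ is the tangent vector with $\ip{\nu}{e}=\frac12\ip{\Omega}{\nabla^3f_0(u)[e,\cdot,\cdot]}$ for all tangent $e$.

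Fix such a $t\in(0,\tau)$. The function $t'\mapsto\ip{\Omega(t)}{2I-H(u(t'))}$ is nonnegative and vanishes at $t$. Its derivative there is zero, which means $\ip{\nu}{\dot u}=0$. Hence $\frac{d}{dt}h(u)=-\|\dot u\|^2$.

By~\eqref{eq:limit}, the range of $\Omega$ lies in $\ker(2I-H(u))$. The vector $e$ in (C4) therefore has $\ip{\nu}{e}\le0$. With $\chi=h(u)-\min_\cK h\ge0$, we get
\[
D\|\dot u\|\ge\ip{\dot u}{e}\ge-\ip{\grad h(u)}{e}\ge\chi.
\]
Thus $\dot\chi\le-\chi^2/D^2$, which implies $\chi(\tau)\le D^2/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By compactness, we can choose $\tau$ so that every $u\in\cK$ with $h(u)\le\min_\cK h+D^2/\tau$ is within $\eta/4$ of $\cK^\star$. Lemma~\ref{lem:descent} then yields $\rho_2\in(0,\rho_1]$ with the following property: for small $\delta$, every stretch of $\lfloor\tau/\eps\rfloor$ steps that stays within $\rho_2$ of $\cK$ ends within $\eta/2$ of $\cK^\star$. Otherwise a sequence of counterexamples would contradict that lemma. We may take $\rho_2\le\eta/4$.

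Apply Lemma~\ref{lem:confine} with $\rho=\rho_2/(C_1+1)$. On the resulting event, the property above applies to the stretch preceding each $k\in[\tau/\eps,e^{c/\eps}]$. This proves part 1.

For part 2, define $u(k)$ by $\iota_\delta(u(k))=v(k)$. Then $\|u(k)-z(k)\|\le\rho_2+O(\delta)$, so $u(k)$ is within $\eta$ of $\cK^\star$. Covering $\cI$ by windows of Lemma~\ref{lem:window} with $\rho=\rho_1$, and using $|\cI|\ge1/\eps$, gives
\[
\sum_{k\in\cI}\|w(k)\|^2\le C\eps|\cI|.
\]
This is the first bound. Next, \eqref{eq:w} gives $w=H_v^\dagger(w-w_+)+O(\|w\|^2+\eps)$, and~\eqref{eq:v} gives $v_+-v=O(\|w\|^2+\eps)$. With $b(v)=H_v^\dagger\nabla\psi(v)$, it follows that
\[
\psi(z)-\psi(v)=\ip{b(v)}{w}-\ip{b(v_+)}{w_+}+O(\|w\|^2+\eps).
\]
The sum over $\cI$ telescopes to $O(1)+O(\eps|\cI|)=O(\eps|\cI|)$, which is the second bound.
\end{proof}

\section{Proof of Proposition~\ref{prop:geometry}}
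\label{app:geometry}

\paragraph{Part 1.}
The quadratic form $\|\cL(E,N)\|^2+\ip{E}{LET^{-1}}$ is positive definite on $\{Q^\T N=0\}$. Indeed, if it vanishes, all $E_j$ equal some $E_0$, and~\eqref{eq:ident} gives $E_0Q^\T+PN^\T=0$. Multiplying by $Q$ gives $E_0=0$, and then $N=0$. So the minimizer is unique and smooth in $T$. The function $F$ is convex because it is a partial minimum of a jointly convex function.

\paragraph{Part 2.}
Let $\cJ$ be the Jacobian at $u=u_R$ of the map $z\mapsto\sqrt\mu\,(\cA_j(U^jV_j^\T))_j$. Let $\mathcal B\succ0$ act as $I+W$ on $U$ and as $2I$ on $V$. The residuals vanish on $\cM$, so
\begin{equation}\label{eq:schur}
2I-H(u)=\mathcal B-\cJ^*\cJ.
\end{equation}
This is positive semidefinite exactly when $\cJ\mathcal B^{-1}\cJ^*\preceq I$, and likewise with strict inequalities. The $U^j$ block of $\cJ^*y$ is $\sqrt\mu\,\hat y_jQ_jR$, and its $V_j$ block is $\sqrt\mu\,\hat y_j^\T PR^{-\T}$. Comparing with~\eqref{eq:theta} gives
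\[
\cJ\mathcal B^{-1}\cJ^*=\Theta(\mu RR^\T).
\]

\paragraph{Part 3.}
On the open set where $R=Q^\T V$ is invertible, use the coordinates $(R,E,N)$ given by
\[
U^j=(P+E_j)R^{-\T},\qquad V=(Q+N)R,\qquad Q^\T N=0.
\]
Then $\cM=\{E=0,\ N=0\}$, and with $T=\mu RR^\T$ we have the exact formula
\begin{equation}\label{eq:coords}
\frac{f_\delta}\mu=\frac12\Big\|\cL(E,N)+\big(\cA_j(E_jN_j^\T)\big)_j-\delta\zeta\Big\|^2+\frac12\ip{E}{LET^{-1}}+\frac{\gamma\delta^2}2\tr\big((I+N^\T N)T\big).
\end{equation}

\emph{Condition (C1).} At $\delta=0$, the Hessian of~\eqref{eq:coords} in $(E,N)$ along $\cM$ is the positive definite form of part 1. This gives the statement about $H(u)$.

On $\cK$ we have $\|\cJ\|_2^2\le2$. Apply this to a direction that changes every $U^j$ by the same matrix $\Delta$, and to a direction that changes only $V$, by $\Delta'$. We obtain
\[
\mu\|\cA(\Delta V^\T)\|^2\le2J\|\Delta\|^2,\qquad\mu\|\cA(U^1\Delta'^\T)\|^2\le2\|\Delta'\|^2.
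\]
Both arguments of $\cA$ lie in the subspace in~\eqref{eq:ident}, so $U$ and $V$ are bounded on $\cK$. Thus $\cK$ is compact, and it is nonempty by assumption. Its image under $T(\cdot)$, which is the set of feasible $T$, is also compact. With part 1, this gives the claim about the solution set.

\emph{Condition (C2).} Up to terms of degree at least three in $(E,N,\delta)$, the right side of~\eqref{eq:coords} is
\[
\tfrac12\|\cL(E,N)-\delta\zeta\|^2+\tfrac12\ip{E}{LET^{-1}}+\tfrac{\gamma\delta^2}2\tr T.
\]
At $(E,N)=\delta(E(T),N(T))$, this expression equals $\delta^2F(T)$, its derivative in $(E,N)$ vanishes, and its derivative in $R$ is $O(\delta^2)$. The remaining terms contribute $O(\delta^3)$ to the value and $O(\delta^2)$ to the gradient.

\emph{Conditions (C3) and (C4).} Let $u=u_R\in\cK$ and $T=\mu RR^\T$. Given $T'\succ0$, let $e$ be the tangent vector corresponding to
\[
\dot R=\tfrac12(T'-T)T^{-1}R,\qquad\text{so that}\qquad\dot T=T'-T.
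\]
Dots denote derivatives along $e$. Take $0\ne w\in\ker(2I-H(u))$ and put $y=\cJ w$. By~\eqref{eq:schur}, $w=\mathcal B^{-1}\cJ^*y$. Hence $y\ne0$ and $\Theta(T)y=y$. Holding $w$ and $y$ fixed, we compute
\[
\nabla^3f_0(u)[e,w,w]=\ip{w}{\dot Hw}=2\ip{y}{\dot\cJ w}=2\ip{y}{\dot\cJ\mathcal B^{-1}\cJ^*y}=\ip{y}{\dot\Theta y}.
\]
Since~\eqref{eq:theta} is convex in $T$, this yields
\begin{equation}\label{eq:key}
\nabla^3f_0(u)[e,w,w]\le\ip{y}{\Theta(T')y}-\|y\|^2.
\end{equation}
Choosing $T'$ with $\Theta(T')\prec I$ proves (C3). Now choose an optimal $T'$. The right side of~\eqref{eq:key} is then nonpositive, and convexity of $F$ gives
\[
\ip{\grad h(u)}{e}\le\mu\big(F(T')-F(T)\big)=\min_\cK h-h(u).
\]
The norm of $e$ is bounded on the compact set $\cK$. This proves (C4).

\paragraph{Part 4.}
The residual $e^\circ$ in~\eqref{eq:G0} is orthogonal to $\cL(E,N)$ whenever $E_\perp=0$ and $Q^\T N=0$. Hence $\sum_jG_j^\circ=0$, and $\ip{e^\circ}{\cL(E,N)}=\ip{G^\circ}{E}$ whenever $Q^\T N=0$. Substituting $(E,N)=(E^c,N^c)+(\tilde E,\tilde N)$ gives
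\begin{equation}\label{eq:gain}
\begin{gathered}
F(T)=\tfrac12\|e^\circ\|^2-\Gamma(T)+\tfrac\gamma2\tr T,\\
\Gamma(T)=\max_{\tilde E,\ Q^\T\tilde N=0}\Big\{\ip{G^\circ}{\tilde E}-\tfrac12\|\cL(\tilde E,\tilde N)\|^2-\tfrac12\ip{\tilde E}{L\tilde ET^{-1}}\Big\}.
\end{gathered}
\end{equation}
At the maximizer $\tilde E_\perp=E(T)_\perp$, and stationarity under scaling of $(\tilde E,\tilde N)$ gives
\begin{equation}\label{eq:virial}
2\Gamma(T)=\ip{G^\circ}{E(T)_\perp}=\|\cL(\tilde E,\tilde N)\|^2+\ip{\tilde E}{L\tilde ET^{-1}}.
\end{equation}
If $G^\circ\ne0$, then $\Gamma(T)>0$, and so $E(T)_\perp\ne0$. When $\gamma=0$, replacing $T$ by $aT$ with $a>1$ therefore strictly lowers the objective. If $\Theta(T)\prec I$, this replacement is feasible for $a$ near $1$, so $T$ is not optimal. \qed

\section{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

The objective of~\eqref{eq:program} does not involve $\mu$, and all constants below are independent of $\mu$. Put $\Xi=G^{\circ\T}L^\dagger G^\circ$. Since $G^\circ$ is nonzero and has zero average, $\gamma_c=\lambda_{\max}(\Xi)>0$.

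Dropping the term $\|\cL(\tilde E,\tilde N)\|^2$ in~\eqref{eq:gain} gives an upper bound on $\Gamma$. Testing with $\tilde E=L^\dagger G^\circ T$ and $\tilde N=0$ gives a lower bound. Together,
\begin{equation}\label{eq:sandwich}
\tfrac12\tr(\Xi T)-C\|T\|_2^2\ \le\ \Gamma(T)\ \le\ \tfrac12\tr(\Xi T).
\end{equation}
By~\eqref{eq:theta}, there is $C_0$ with $\|\Theta(T)\|_2\le C_0(\|T\|_2+\mu^2\|T^{-1}\|_2)$. So $\Theta(\mu I)\prec I$ for $\mu<1/(2C_0)$, which gives a strictly stable point. Moreover, every $T$ with
\[
2C_0\mu^2I\preceq T\preceq I/(2C_0)
\]
is feasible.

\paragraph{Below the threshold.}
Let $p$ be a unit top eigenvector of $\Xi$, and take $T=t\,pp^\T+2C_0\mu^2I$. For small $t>0$ and small $\mu$ this is feasible, and by~\eqref{eq:gain} and~\eqref{eq:sandwich},
\[
F(T)-\tfrac12\|e^\circ\|^2\le-\tfrac12(\gamma_c-\gamma)t+Ct^2+O(\mu^2).
\]
Fix $t$ so small that the right side is at most $-c'<0$ for all small $\mu$. Every optimal $T^\star$ then has $\Gamma(T^\star)\ge c'$. By~\eqref{eq:virial}, $\|E_\perp^\star\|\ge2c'/\|G^\circ\|$.

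\paragraph{Above the threshold.}
Compare $T^\star$ with the feasible point $2C_0\mu^2I$. By~\eqref{eq:sandwich} and $\Gamma\ge0$,
\[
\tfrac12(\gamma-\gamma_c)\tr T^\star\le F(T^\star)-\tfrac12\|e^\circ\|^2\le\gamma rC_0\mu^2.
\]
Thus $\|T^\star\|_2=O(\mu^2)$. By~\eqref{eq:virial},
\[
\frac{1-\lambda_2}{\|T^\star\|_2}\,\|E_\perp^\star\|^2\le\|G^\circ\|\,\|E_\perp^\star\|,
\]
so $\|E_\perp^\star\|=O(\mu^2)$. Finally, given $\tilde E_\perp=E_\perp^\star$, the node average of $\tilde E$ and the matrix $\tilde N$ minimize $\|\cL(\tilde E,\tilde N)\|$ in~\eqref{eq:gain}. By~\eqref{eq:ident}, they are linear functions of $E_\perp^\star$ that do not depend on $\mu$. Hence $\|(E^\star,N^\star)-(E^c,N^c)\|=O(\mu^2)$. \qed

\end{document}
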